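\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SWw}{\mathrm{SW}^{*}_{\mathrm{w}}}
\newcommand{\SWo}{\mathrm{SW}^{*}_{\mathrm{wo}}}
\newcommand{\topt}{t^{\mathrm{opt}}}

\begin{document}

\title{Apportioning Small-Cell Channels among Strategic Operators with $\alpha$-Fair Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrum reserved for small-cells, such as the 3.5GHz band, is licensed in a few indivisible channels. We ask how $K$ equal channels should be distributed among competing service providers (SPs), which then split their existing bandwidth between macro- and small-cells. We use the model of Chen, Berry, Honig and Subramanian: the SPs have a common technology, users have a common $\alpha$-fair utility with $0<\alpha<1$, and prices clear the market. All $K$ channels are assigned. We show that this is an apportionment problem, with existing holdings in the role of votes. Equilibrium welfare is always maximized by a largest-remainder assignment lying between those of Hamilton and Jefferson (D'Hondt). Jefferson's rule needs no information about demand, yet it is exactly minimax optimal for every $K$, where the worst case is over the number of SPs and their holdings. It loses at most a fraction $\alpha(1-\alpha)/(8K^2)$ of the welfare of a planner facing the same small-cell restriction, and this constant is asymptotically sharp. Hamilton's rule is asymptotically worse by the factor $(1-\alpha)^{-2}$. For every divisor rule other than Jefferson's, including Webster's, the worst-case loss stays bounded away from zero as $K$ grows.
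\end{abstract}

\section{Introduction}
Wireless service providers (SPs) increasingly run heterogeneous networks (HetNets), in which macro-cells give wide coverage and small-cells add local capacity. Some new bands carry power limits that make them usable only in small-cells. Such a band also affects macro-cell service. An SP that receives too little of it will move some of its older spectrum into small-cells, at the expense of mobile users. Chen, Berry, Honig and Subramanian \cite{Chen17} showed that social welfare therefore depends on how the band is divided. For two SPs, they identified the divisions under which competition does as well as a planner.

That analysis allows the band to be cut anywhere. In practice a regulator has only a few pieces to hand out. In the 3.5GHz band there are at most seven priority licenses of 10MHz in each area \cite{FCC}. The efficient divisions may then all be unavailable, and the regulator has to decide who receives the odd channel.

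\subsection{Contributions}
We consider a regulator that assigns all of $K$ equal small-cell channels to $N$ SPs, which then compete as in \cite{Chen17}. Throughout, the SPs have a common technology, users have a common $\alpha$-fair utility with $0<\alpha<1$, and prices clear the market. The regulator cares only about equilibrium welfare, and no fairness requirement is imposed. The answer is nevertheless given by the rules that distribute parliamentary seats among parties.

1. \emph{Characterizing the optimal assignment}: Some largest-remainder assignment, computed from the SPs' existing holdings, is always optimal. It belongs to a list of at most $(N-1)^2+1$ assignments that runs from Hamilton's to Jefferson's and does not depend on demand (Theorem~\ref{Thm:Opt}).

2. \emph{An exactly minimax rule}: Jefferson's rule matches the restricted planner whenever the band exceeds the threshold $T$ of \cite{Chen17} by at least one channel. At or below $T$, it does so whenever any assignment does (Theorem~\ref{Thm:Jeff}). In the worst case over the number of SPs and their shares of the existing bandwidth, it does exactly as well as a fully informed regulator. This holds for every $K$ and all demand parameters (Theorem~\ref{Thm:Minimax}).

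3. \emph{Social welfare of the classical rules}: Over markets with any number of SPs, the worst-case relative loss as $K\to\infty$ is as follows (Theorem~\ref{Thm:Rates}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Rule & Worst-case loss\\ \hline
Optimal assignment; Jefferson (D'Hondt) & $\sim \alpha(1-\alpha)/(8K^2)$\\
Hamilton & $\sim \alpha/\big(8(1-\alpha)K^2\big)$\\
Every divisor rule except Jefferson's & bounded away from $0$
\end{tabular}
\end{center}
The first two expressions are also upper bounds for every $K$. With seven channels, Jefferson's rule loses less than $0.064\%$.

\subsection{Related work}
Pricing and bandwidth allocation by competing HetNet operators is studied in \cite{Chen15}, where the equilibrium without restrictions is shown to be efficient for $\alpha$-fair utilities. The closest work is \cite{Chen17} and its extended version \cite{Chen17b}, which introduce the small-cell restriction. For two SPs and a divisible band, they prove uniqueness of the equilibrium, find the threshold $T$, and give conditions for a division to be efficient. They do not determine the best division when the efficient ones are unavailable. The welfare effects of adding unlicensed spectrum are studied in \cite{Chen16,Nguyen16}. Strategic spillovers between markets go back to \cite{Bulow85}, and our reduction of the equilibrium to one scalar equation uses a standard technique for Cournot games \cite{SY77}.

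For apportionment we refer to \cite{BY01,Puk17}. It is classical that Jefferson's rule minimizes the largest ratio of seats to votes, and that it is the only divisor rule that always gives each party the integer part of its proportional share. Our counterexample for the other divisor rules adapts the usual construction with one large party and many small ones. Largest-remainder rules with a variable quota appear in \cite{Janson14}. Their optimality for convex measures of rounding error is also classical, and comparisons of rules by how much they favor large parties appear in \cite{MOP02,LVP06}. In that literature the objective is a measure of proportionality. Here it is the welfare of a game played after the assignment, and to our knowledge this connection has not been made before.

Section~\ref{Sec:Model} gives the model and Section~\ref{Sec:NE} the equilibrium for a fixed assignment. Section~\ref{Sec:Opt} finds the optimal assignment, Section~\ref{Sec:SW} compares the rules, and Section~\ref{Sec:Conc} concludes. Proofs are in the appendices.

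\section{System Model}\label{Sec:Model}
The market is that of \cite{Chen17}, with any number of SPs and a band made of indivisible channels. We write $z_+=\max\{z,0\}$.

\subsection{SPs}
Bandwidth is measured in channel widths. The SPs hold $f_1\ge\dots\ge f_N>0$ units of existing bandwidth, usable in either type of cell, and $F=\sum_i f_i$. The new band has $K\ge1$ channels, usable only in small-cells. An \emph{assignment} is a vector $n$ of nonnegative integers with $\sum_i n_i=K$.

SP $i$ \emph{diverts} an amount $t_i\in[0,f_i]$ to small-cells. Its macro- and small-cell bandwidths are $m_i=f_i-t_i$ and $s_i=n_i+t_i$. With $t=\sum_i t_i$, the totals are
\[
M=F-t,\qquad S=K+t.
\]
A unit of bandwidth supplies rate $R_0$ in macro-cells and $\lambda_SR_0$ in small-cells, where $\lambda_S>1$.

\subsection{Users}
There is a mass $N_m>0$ of mobile users, who need macro-cells, and a mass $N_f>0$ of fixed users, who can use either type. Each has utility $r^{1-\alpha}/(1-\alpha)$ for rate $r$, with $0<\alpha<1$, and so demands rate $p^{-1/\alpha}$ at unit price $p$.

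\subsection{Sequential Game and Regulator Optimization}
The regulator chooses $n$. The SPs then choose the $t_i$ simultaneously to maximize their revenues, and finally prices are set. By \cite{Chen15}, the price equilibrium for any bandwidth allocation is market-clearing. As in \cite{Chen17}, we use these prices to define the payoffs. If $\lambda_SS/N_f\ge M/N_m$, service is \emph{separate}, with
\[
p_M=(R_0M/N_m)^{-\alpha},\qquad p_S=(\lambda_SR_0S/N_f)^{-\alpha}.
\]
Otherwise service is \emph{mixed}: some fixed users join macro-cells, and both prices equal $\big(R_0(M+\lambda_SS)/(N_m+N_f)\big)^{-\alpha}$. Each SP sells all of its rate. Since $\alpha<1$, it would gain nothing by leaving bandwidth idle.

Let $\kappa=N_f\lambda_S^{1/\alpha-1}/N_m$. We drop the common factor $R_0^{1-\alpha}N_m^{\alpha}$. Under separate service, the revenue of SP $i$ and the social welfare (the sum of the users' utilities) are then
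\begin{equation}\label{Eq:Payoff}
\pi_i=m_iM^{-\alpha}+\kappa^\alpha s_iS^{-\alpha},\qquad
W(t)=\frac{M^{1-\alpha}+\kappa^\alpha S^{1-\alpha}}{1-\alpha}.
\end{equation}
Macro-cell revenue is zero if $M=0$.

The threshold of \cite{Chen17} is $T=\kappa F$. A planner that controls all the $t_i$ diverts a total of
\[
t^*=\frac{(T-K)_+}{1+\kappa}
\]
and obtains $\SWw=W(t^*)$ \cite[Theorem 1]{Chen17}. This is our benchmark. Without the small-cell restriction the planner would obtain $\SWo=(1+\kappa)^\alpha(F+K)^{1-\alpha}/(1-\alpha)\ge\SWw$.

\subsection{Apportionment Rules}
The following rules award the channels one at a time. In their descriptions $n_i$ is the number that SP $i$ has so far, and ties go to the smallest index.

A \emph{divisor rule} is given by numbers $d(j)\in[j,j+1]$, $j=0,1,\dots$. The next channel goes to the SP with the highest priority $f_i/d(n_i)$, where $f_i/0=\infty$. The rules of Adams, Huntington--Hill, Webster and Jefferson have $d(j)=j$, $\sqrt{j(j+1)}$, $j+\frac12$ and $j+1$, respectively. Jefferson's assignment, denoted $J$, selects the $K$ smallest of the numbers $j/f_i$, $j\ge1$. The $K$th smallest is
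\[
x_J=\min\Big\{x:\sum_i\lfloor xf_i\rfloor\ge K\Big\}\ge K/F,
\]
and therefore
\begin{equation}\label{Eq:J}
0\le x_Jf_i-J_i\le1\qquad\text{for all }i.
\end{equation}

The \emph{largest-remainder assignment} $Q(x)$, with multiplier $x>0$, gives the next channel to the SP with the largest $xf_i-n_i$. Equivalently, it selects the $K$ largest entries of the table $xf_i-j$, $j\ge1$. Hamilton's assignment is $Q(K/F)$. Also $Q(x_J)=J$, since both take all pairs $(i,j)$ with $j/f_i<x_J$ and fill the remaining places, in order of index, from those with $j/f_i=x_J$.

\section{Competitive Scenario with a Fixed Assignment}\label{Sec:NE}
Define the following functions of the total diversion $t$:
\begin{equation}\label{Eq:Def}
\gamma=\Big(\frac{S}{\kappa M}\Big)^{\alpha},\qquad
\theta=\frac{\gamma S}{M},\qquad
\tau=\frac{(\gamma-1)S}{\alpha}.
\end{equation}
Under separate service, $\gamma$ is the ratio of revenue per unit bandwidth in macro-cells to that in small-cells. For $0\le t<F$, we have $\gamma\ge1$ exactly on $I=[t^*,F)$. On $I$, welfare $W$ is strictly decreasing. The functions $\theta\ge K/F$ and $\tau\ge0$ are continuous, strictly increasing and unbounded there. None of these objects depends on how $F$ and $K$ are shared among the SPs.

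\begin{proposition}\label{Prop:NE}
For every assignment $n$ there is a unique pure Nash equilibrium. It has separate service, its total diversion $t(n)$ lies in $I$, and
\begin{equation}\label{Eq:ti}
t_i=\frac{(\theta f_i-\tau-n_i)_+}{1+\theta},
\end{equation}
with $\theta$ and $\tau$ evaluated at $t(n)$. For every $t\in I$,
\begin{equation}\label{Eq:G}
t(n)\le t\quad\Longleftrightarrow\quad
G_n(t):=\sum_i(\theta f_i-\tau-n_i)_+-(1+\theta)t\le0 .
\end{equation}
\end{proposition}

Proposition~\ref{Prop:NE} says that SP $i$ behaves as though it needed $\theta f_i-\tau$ channels. It covers part of any shortfall from its macro-cells. An SP with a surplus cannot do the reverse, because of the restriction. The equilibrium welfare is $\SW(n)=W(t(n))$, so the regulator wants to minimize $t(n)$. Doing so also maximizes the rate of mobile users.

\section{Optimal Channel Assignment}\label{Sec:Opt}
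There are $\binom{K+N-1}{N-1}$ assignments, and each induces its own $\theta$ and $\tau$. The next theorem shows that only a few need to be considered. Let $\topt=\min_n t(n)$.

\begin{theorem}[Optimal Assignment]\label{Thm:Opt}
Equilibrium welfare is maximized by $Q(x^*)$, where
\[
x^*=\min\{\theta(\topt),\,x_J\}\in[K/F,\,x_J].
\]
The list $\{Q(x):K/F\le x\le x_J\}$ depends only on $f$ and $K$, and has at most $(N-1)^2+1$ members. Each member gives every SP $i$ at least $\lfloor Kf_i/F\rfloor$ channels.
\end{theorem}

The demand parameters only determine where to stop on the way from Hamilton's assignment to Jefferson's. The proof shows that each step on this path moves channels from smaller SPs to larger ones. For $K=1$, the theorem says that the largest SP is an optimal recipient of a winner-take-all award.

The interior of the list is sometimes needed. Take $\alpha=1/2$, $\kappa=(32/33)^2$, $K=7$ and $f=(4.2,\,2.38,\,0.42)$. Then $t^*=0$, $\theta(0)=33/32$ and $\tau(0)=7/16$. The numbers $\theta(0)f_i-\tau(0)$ are approximately $3.894$, $2.017$ and $-0.004$. By (\ref{Eq:G}), the only assignment that attains $\SWw$ is $(4,3,0)=Q(33/32)$. Hamilton's rule gives $(4,2,1)$ and Jefferson's gives $(5,2,0)$.

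\section{Social Welfare}\label{Sec:SW}
A regulator knows the holdings $f$, but may not know $\alpha$ or $\kappa$. We now ask what is lost by using one fixed rule, starting with Jefferson's.

\begin{theorem}[Jefferson's Rule]\label{Thm:Jeff}
For any number of SPs and any holdings:

1. If $K\ge T+1$, then $\SW(J)=\SWw$.

2. If $K\le T$, some assignment attains $\SWw$ if and only if $\sum_i\lfloor\kappa f_i\rfloor\ge K$. In that case $J$ attains it.

3. In all cases,
\[
\SW(J)\ge \exp\Big(-\frac{\alpha(1-\alpha)}{8K^2}\Big)\,\SWw .
\]
\end{theorem}

Since $\sum_i\lfloor\kappa f_i\rfloor>T-N$, Jefferson's rule can fall short of the planner only when $T-N+1<K<T+1$.

The proofs of parts 1 and 3 use only (\ref{Eq:J}), and not integrality. They therefore cover blocks of unequal widths at most $1$ and total width $K$, released in any order. Give each block, of width $w$, to an SP minimizing $(n_i+w)/f_i$. Considering the last block of the SP with the largest final ratio $n_i/f_i$ shows that (\ref{Eq:J}) holds with this ratio in place of $x_J$.

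The example in Section~\ref{Sec:Opt} shows that knowing the demand can help in a particular market. Our main result is that it does not help at all in the worst case. We write $\SW(f,n)$ and $J(f)$ to show the dependence on the holdings.

\begin{theorem}[Minimax Optimality]\label{Thm:Minimax}
Fix $\alpha,\kappa,F$ and $K$. For every vector of holdings $f$ with total $F$, there is an integer $k\ge1$ with the following property. In the market of $K+k$ SPs that each hold $F/(K+k)$, every assignment yields welfare at most $\SW(f,J(f))$. Consequently
\begin{equation}\label{Eq:Minimax}
\inf_f\ \SW(f,J(f))=\inf_f\ \max_n\ \SW(f,n),
\end{equation}
where $f$ ranges over all holdings with total $F$ and any number of SPs.
\end{theorem}

When identical SPs outnumber the channels, some of them must go without. Theorem~\ref{Thm:Minimax} states that Jefferson's rule never does more harm than this unavoidable shortage can do. Because the comparison covers every assignment, no auction or lottery that awards all $K$ channels has a better guarantee.

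To compare rules, fix $\alpha$ and define the worst-case loss of a rule $A$ by
\[
L_K(A)=\sup_{N,\,f,\,\kappa}\Big(1-\frac{\SW(f,A)}{\SWw}\Big).
\]
We write $\mathrm{Opt}$ for a rule that knows all parameters and picks an optimal assignment.

\begin{theorem}[Worst-Case Losses]\label{Thm:Rates}
Fix $\alpha\in(0,1)$.

1. For every $K$, $L_K(\text{Jefferson})=L_K(\mathrm{Opt})\le\dfrac{\alpha(1-\alpha)}{8K^2}$.

2. For every $K$, $L_K(\text{Hamilton})\le\dfrac{\alpha}{8(1-\alpha)K^2}$.

3. In parts 1 and 2, the ratio of the loss to its bound tends to $1$ as $K\to\infty$.

4. For every divisor rule $A$ other than Jefferson's, $\liminf_{K\to\infty}L_K(A)>0$.
\end{theorem}

The differences come from market power. A small SP that is short of channels is nearly a price taker, and stops diverting once macro-cell bandwidth earns slightly more than small-cell bandwidth. A dominant SP goes further, since diverting also raises the price on its remaining macro-cell capacity. Jefferson's known bias toward large parties guards against this. Every other divisor rule can round up the shares of many small SPs and charge the whole difference to one large SP. The markets used for part 4 have a number of SPs proportional to $K$.

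The effect is already visible with seven channels. Let $\alpha=1/2$ and $\kappa=1$, with one SP holding $4.94$ and six holding $0.01$ each. Here $T=5$, so Jefferson's rule loses nothing. The rules of Adams and Huntington--Hill give one channel to each SP. Then $G_n(1.75)>0$, so their loss exceeds $1-W(1.75)/W(0)>2.4\%$.

\section{Conclusions}\label{Sec:Conc}
In the HetNet model with $\alpha$-fair demand, assigning indivisible small-cell channels is an apportionment problem. A largest-remainder assignment is optimal in every market. Jefferson's rule has the best possible guarantee over markets with any number of SPs, and it is the only divisor rule whose loss vanishes uniformly over those markets as the number of channels grows.

We have not determined the minimax rule when the number of SPs is bounded in advance, nor considered a regulator that withholds channels. The model also takes the SPs and their infrastructure as given. Since Jefferson's rule favors large incumbents, its effect on entry and investment is a natural next question.

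\appendices
\section{Proof of Proposition \ref{Prop:NE}}
\emph{Step 1: Every equilibrium has $t\in I$.}
If $M=0$, an SP that moves a small amount $m$ to macro-cells gains $m^{1-\alpha}$ and loses $O(m)$. Hence $M>0$ in equilibrium.

Under mixed service, the revenue of SP $i$ is proportional to $c_i(\sum_l c_l)^{-\alpha}$, where $c_l=m_l+\lambda_Ss_l$. This is strictly increasing in $c_i$, and so in $t_i$. Some SP has $m_i>0$, so service is separate in equilibrium.

Separate service is equivalent to $\gamma\ge1/\lambda_S$, and it persists when $t_i$ increases. In this range, (\ref{Eq:Payoff}) gives
\begin{align}
\frac{\partial\pi_i}{\partial t_i}
&=\kappa^\alpha S^{-\alpha}\Big[1-\frac{\alpha s_i}{S}-\gamma\Big(1-\frac{\alpha m_i}{M}\Big)\Big]\label{Eq:D1}\\
&=\alpha\kappa^\alpha S^{-\alpha-1}\big[\theta f_i-\tau-n_i-(1+\theta)t_i\big].\label{Eq:D2}
\end{align}
The shares $m_i/M$ and the shares $s_i/S$ each sum to one, so some SP has $m_i>0$ and $m_i/M\ge s_i/S$. If $\gamma<1$, then (\ref{Eq:D1}) is positive for that SP, which can profitably increase $t_i$. Hence $\gamma\ge1$, that is, $t\in I$.

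\emph{Step 2: Equilibria correspond to zeros of $G_n$ in $I$.}
Consider a profile with $t\in I$. It has separate service. As a function of $t_i$, the revenue of SP $i$ is continuous. It is increasing on the mixed range, which lies to the left of the separate range. It is concave on the separate range, because $z\mapsto z(z+c)^{-\alpha}$ is concave for $c\ge0$. The first-order conditions are therefore necessary and sufficient for equilibrium.

If $t_i=f_i$, the bracket in (\ref{Eq:D2}) equals $-\tau-n_i-f_i<0$, so this is not a best response. The conditions thus say that the bracket is nonpositive, and is zero if $t_i>0$. This is (\ref{Eq:ti}), and summing over $i$ gives $G_n(t)=0$. Conversely, at a zero $t\in I$ of $G_n$, formula (\ref{Eq:ti}) defines numbers $t_i\in[0,f_i)$ with sum $t$, and hence an equilibrium.

\emph{Step 3: $G_n$ has exactly one zero.}
By (\ref{Eq:Def}),
\[
\sum_i(\theta f_i-n_i)-(1+\theta)t=\theta M-S=\alpha\tau .
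\]
For a nonempty set $U$ of SPs we therefore have
\begin{align}
G_{n,U}(t)&:=\sum_{i\in U}(\theta f_i-\tau-n_i)-(1+\theta)t\label{Eq:GU1}\\
&\phantom{:}=\sum_{i\notin U}(n_i-\theta f_i)-(|U|-\alpha)\tau.\label{Eq:GU2}
\end{align}
By (\ref{Eq:GU2}), each $G_{n,U}$ is continuous and strictly decreasing on $I$, and tends to $-\infty$ as $t\to F$. The same holds for $H=\max_{U\ne\emptyset}G_{n,U}$. Moreover,
\[
G_n(t)=\max\{H(t),\,-(1+\theta)t\}.
\]

Let $\bar t$ be the least point of $I$ at which $H\le0$. If $t^*>0$, then $\tau(t^*)=0$, and taking $U$ to be all SPs shows that $H(t^*)\ge0$. Thus $H(\bar t)=0$ or $\bar t=0$, and in both cases $G_n(\bar t)=0$. To the left of $\bar t$ we have $G_n\ge H>0$. To its right, both terms of the maximum are negative. So the equilibrium is unique, $t(n)=\bar t$, and (\ref{Eq:G}) holds. \hfill$\blacksquare$

\smallskip
We record two consequences for later use.
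\begin{itemize}
\item[(a)] If $t(n)>t^*$, then $U=\{i:t_i>0\}$ is nonempty and $G_{n,U}(t(n))=0$. This follows from (\ref{Eq:ti}).
\item[(b)] If $t\in I$ and $G_{n,U}(t)\ge0$ for some nonempty $U$, then $t(n)\ge t$. Indeed, $G_{n,U}$ is strictly decreasing and $G_{n,U}(t(n))\le G_n(t(n))=0$.
\end{itemize}

\section{Proof of Theorem \ref{Thm:Opt}}
\begin{lemma}\label{Lem:J}
If $t(J)>t^*$, then $\theta<x_J$ and $0<\tau<1$ at $t(J)$.
\end{lemma}
\begin{IEEEproof}
We have $\tau>0$ because $t(J)>t^*$. With $U$ as in (a), equation (\ref{Eq:GU2}) gives
\[
\sum_{i\notin U}(J_i-\theta f_i)=(|U|-\alpha)\tau>0 .
\]
So some $i$ has $\theta<J_i/f_i$, and $J_i/f_i\le x_J$ by (\ref{Eq:J}). For any $i\in U$, (\ref{Eq:ti}) and (\ref{Eq:J}) now give $\tau<\theta f_i-J_i<x_Jf_i-J_i\le1$.
\end{IEEEproof}

\emph{Optimality.}
Fix $\theta$ and $\tau$ at their values at $\topt$. The $j$th channel given to SP $i$ lowers $\sum_l(\theta f_l-\tau-n_l)_+$ by
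\[
\min\{1,\,(\theta f_i-j+1-\tau)_+\}.
\]
This is a nondecreasing function of the table entry $\theta f_i-j$. Since $Q(\theta)$ selects the $K$ largest entries, it minimizes $G_n(\topt)$ over all assignments $n$. An optimal assignment has $G_n(\topt)=0$, so $G_{Q(\theta)}(\topt)\le0$. By (\ref{Eq:G}), $Q(\theta)$ is optimal. This settles the case $\theta(\topt)\le x_J$.

If $\theta(\topt)>x_J$, then $\theta(t(J))>x_J$ as well. Lemma~\ref{Lem:J} then forces $t(J)=t^*$, so $J=Q(x_J)$ is optimal.

\emph{The lower bound on $n_i$.}
For $K/F<x\le x_J$, fewer than $K$ entries $xf_i-j$ are positive, so all of these are selected. They include the entries with $j\le Kf_i/F$. For $x=K/F$, the entries with $j\le Kf_i/F$ are exactly the nonnegative ones. There are at most $K$ of them, so again all are selected.

\emph{The length of the list.}
Let $x<x'$, $n=Q(x)$ and $n'=Q(x')$. Suppose that $n'_a<n_a$ and $n'_b>n_b$. The entry $(a,n_a)$ ranks ahead of $(b,n'_b)$ at $x$, and behind it at $x'$. This is impossible if $a<b$, since then $f_a\ge f_b$ and ties favor $a$. Hence every SP that gains has a smaller index than every SP that loses.

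It follows that the integer $\sum_i i\,n_i$ strictly decreases whenever the assignment changes. At most $N-1$ channels remain after each SP has received $\lfloor Kf_i/F\rfloor$. So this integer stays in an interval of length at most $(N-1)^2$, and the list has at most $(N-1)^2+1$ members. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Jeff}}
\begin{lemma}\label{Lem:W}
For every $t\in I$,
\[
\log\frac{\SWo}{W(t)}\le\frac{1-\alpha}{8\alpha}(\log\gamma)^2\le\frac{\alpha(1-\alpha)\tau^2}{8K^2}.
\]
\end{lemma}
\begin{IEEEproof}
Put $P=\kappa^\alpha S^{-\alpha}$, $q=M/(M+S)$ and $\psi(z)=\log(q\gamma^z+1-q)$. We have $M^{-\alpha}=\gamma P$ and $1+\kappa=P^{1/\alpha}(\gamma^{1/\alpha}M+S)$. Therefore
\[
(1-\alpha)W(t)=P(M+S)e^{\psi(1)},\qquad
(1-\alpha)\SWo=P(M+S)e^{\alpha\psi(1/\alpha)}.
\]
As in the proof of Hoeffding's lemma, $\psi''$ is the variance of a random variable with values $0$ and $\log\gamma$. So $\psi''\le c:=(\log\gamma)^2/4$. The function $\psi(z)-cz^2/2$ is thus concave and vanishes at $0$, and its value at $1$ is at least $\alpha$ times its value at $1/\alpha$. This gives
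\[
\alpha\psi(1/\alpha)-\psi(1)\le\frac c2\Big(\frac1\alpha-1\Big),
\]
which is the first inequality. The second follows from $0\le\log\gamma\le\gamma-1=\alpha\tau/S\le\alpha\tau/K$.
\end{IEEEproof}

\emph{Part 1.}
Let $K\ge T+1$ and suppose that $t(J)>t^*$. By Lemma~\ref{Lem:J}, at $t(J)$ we have $\gamma=1+\alpha\tau/S<1+\alpha/K$. But also
\[
\gamma\ge(K/T)^\alpha\ge(1-1/K)^{-\alpha}\ge e^{\alpha/K}\ge1+\alpha/K,
\]
which is a contradiction.

\emph{Part 2.}
Let $K\le T$. At $t^*$ we have $\theta=\kappa$, $\tau=0$ and $(1+\theta)t^*=\sum_i(\kappa f_i-n_i)$. Hence
\[
G_n(t^*)=\sum_i(n_i-\kappa f_i)_+ .
\]
By (\ref{Eq:G}), $n$ attains $\SWw$ if and only if $n_i\le\kappa f_i$ for all $i$. (For $N=2$ this is the condition in \cite[Theorem 4]{Chen17}.) Such an assignment exists if and only if $\sum_i\lfloor\kappa f_i\rfloor\ge K$. In that case $x_J\le\kappa$, and (\ref{Eq:J}) gives $J_i\le\kappa f_i$ for all $i$.

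\emph{Part 3.}
If $t(J)=t^*$, there is no loss. Otherwise $\tau<1$ by Lemma~\ref{Lem:J}, and the claim follows from Lemma~\ref{Lem:W} and $\SWo\ge\SWw$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Minimax}}
All the markets being compared have the same $I$, $W$, $\theta$ and $\tau$. Let $t$ be the equilibrium diversion in the market $f$ under $J=J(f)$. If $t=t^*$, any $k$ will do. Otherwise take $U$ as in (a), put $k=|U|$, and evaluate $\theta$ and $\tau$ at $t$.

Let $e_i=x_Jf_i-J_i\in[0,1]$ and $E=\sum_{i\in U}e_i\le k$. Summing over all SPs gives
\[
x_JF=K+\sum_ie_i\ge K+E .
\]
By Lemma~\ref{Lem:J} we have $\theta<x_J$, so
\[
\theta f_i-J_i=\frac{\theta}{x_J}(J_i+e_i)-J_i\le\frac{\theta e_i}{x_J}.
\]
Combining these inequalities,
\begin{equation}\label{Eq:Deficit}
\sum_{i\in U}(\theta f_i-J_i)\le\theta F\frac{E}{K+E}\le\theta F\frac{k}{K+k}.
\end{equation}

Now take any assignment $n'$ in the market of $K+k$ equal SPs. There is a set $U'$ of $k$ SPs that receive no channel. For that market, (\ref{Eq:GU1}) and (\ref{Eq:Deficit}) give
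\[
G_{n',U'}(t)=\theta F\frac{k}{K+k}-k\tau-(1+\theta)t
\ \ge\ \sum_{i\in U}(\theta f_i-\tau-J_i)-(1+\theta)t=0,
\]
where the last equality is (a) for the market $f$. By (b), the equal market diverts at least $t$ under $n'$. Its welfare is therefore at most $W(t)=\SW(f,J)$.

This proves the first claim, and shows that the left side of (\ref{Eq:Minimax}) is at least the right side. The reverse inequality holds because $J(f)$ is an assignment. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm:Rates}}
\emph{Part 1.}
The benchmark $\SWw$ depends only on $\alpha,\kappa,F$ and $K$, so the equality follows from (\ref{Eq:Minimax}). The bound follows from part 3 of Theorem~\ref{Thm:Jeff} and $1-e^{-z}\le z$.

\emph{Part 2.}
Let $n$ be Hamilton's assignment. We may assume that $t(n)>t^*$. Take $U$ as in (a) and $k=|U|$. Using (\ref{Eq:GU2}), $\theta\ge K/F$ and $n_i\ge\lfloor Kf_i/F\rfloor$, we obtain
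\[
(k-\alpha)\tau=\sum_{i\notin U}(n_i-\theta f_i)
\le\sum_{i\notin U}\Big(n_i-\frac{Kf_i}{F}\Big)
=\sum_{i\in U}\Big(\frac{Kf_i}{F}-n_i\Big)<k .
\]
So $\tau<k/(k-\alpha)\le1/(1-\alpha)$, and Lemma~\ref{Lem:W} gives the bound.

\smallskip
For the remaining parts we take $\kappa=1$ and $F=K$, so that $t^*=0$. A diversion $t$ then causes the relative loss $\ell(t/K)$, where
\begin{equation}\label{Eq:ell}
\ell(v)=1-\frac{(1-v)^{1-\alpha}+(1+v)^{1-\alpha}}{2}=\frac{\alpha(1-\alpha)}{2}v^2+O(v^4).
\end{equation}
The function $\ell$ is strictly increasing on $[0,1)$. Also $\gamma=\big((K+t)/(K-t)\big)^\alpha$, so for fixed $t>0$,
\begin{equation}\label{Eq:Lim}
\theta\to1\quad\text{and}\quad\tau\to2t\qquad\text{as }K\to\infty .
\end{equation}

\emph{Part 3, for the optimal assignment.}
Take $K+k$ equal SPs, with $k=\lfloor\sqrt K\rfloor$, and fix $0<t<1/2$. Any assignment $n$ leaves a set $U$ of $k$ SPs without a channel. By (\ref{Eq:GU1}) and (\ref{Eq:Lim}),
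\[
\frac{G_{n,U}(t)}{k}=\frac{\theta K}{K+k}-\tau-\frac{(1+\theta)t}{k}\ \longrightarrow\ 1-2t>0 .
\]
For large $K$, (b) gives $t(n)\ge t$ for every $n$. By (\ref{Eq:ell}), $\liminf K^2L_K(\mathrm{Opt})\ge\alpha(1-\alpha)t^2/2$. Letting $t\to1/2$ gives $\alpha(1-\alpha)/8$, which matches part 1.

\emph{Part 3, for Hamilton's rule.}
Fix $0<t<1/(2(1-\alpha))$ and an integer $h\ge1$ with $h/(h+2)>2(1-\alpha)t$. For large $K$, let SP 1 hold $K-h+h/(h+2)$, and let $h$ further SPs hold $(h+1)/(h+2)$ each. The small SPs have the larger remainders, so Hamilton's rule gives one channel to each of them. By (\ref{Eq:GU2}) and (\ref{Eq:Lim}),
\[
G_{n,\{1\}}(t)=h\Big(1-\theta\,\frac{h+1}{h+2}\Big)-(1-\alpha)\tau
\ \longrightarrow\ \frac{h}{h+2}-2(1-\alpha)t>0 .
\]
As before, $\liminf K^2L_K(\text{Hamilton})\ge\alpha(1-\alpha)t^2/2$. Letting $t\to1/(2(1-\alpha))$ gives $\alpha/(8(1-\alpha))$, which matches part 2.

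\emph{Part 4.}
Since the rule is not Jefferson's, $d(j)<j+1$ for some $j$. Choose $a$ with $d(j)<a<j+1$, and then $c>1$ with $c\,d(j)\le a$. Put
\[
\varepsilon=\frac{1-1/c}{2(j+1)},\qquad h=\lfloor\varepsilon K\rfloor .
\]
Let $h$ small SPs hold $a$ each, and let SP 1 hold $f_1=K-ha\ge K/2$.

We claim that for large $K$ every small SP receives at least $j+1$ channels. Suppose that one receives at most $j$. Since $d$ is nondecreasing, its priority is always at least $c$, so every channel is awarded at a priority of at least $c$. Any SP with $n_i\ge1$ then satisfies
\[
c(n_i-1)\le c\,d(n_i-1)\le f_i .
\]
Thus $n_1\le1+K/c$. Each small SP has at most $j+1$ channels, because $a/c<j+1$. The total is at most
\[
1+\frac Kc+\varepsilon K(j+1)=1+\frac K2\Big(1+\frac1c\Big),
\]
which is less than $K$ for large $K$. This contradiction proves the claim.

It follows that $f_1-n_1\ge h(j+1-a)\ge\delta K$ for large $K$, where $\delta=\varepsilon(j+1-a)/2>0$. At $t=vK$, the quantities $\theta\ge1$ and $\tau/K$ depend only on $v$ and $\alpha$. They tend to $1$ and $0$, respectively, as $v\to0$. By (\ref{Eq:GU1}), there is therefore a $v>0$, independent of $K$, for which
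\[
\frac{G_{n,\{1\}}(vK)}{K}\ge\delta-\frac{\tau}{K}-(1+\theta)v>0 .
\]
By (b), $t(n)\ge vK$. Hence $L_K(A)\ge\ell(v)>0$ for all large $K$. \hfill$\blacksquare$

\end{document}
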